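\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp Linear Rates for the Double Inertial Forward-Backward Algorithm With Resonant Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the best linear rate that the double inertial forward-backward algorithm of I\c{s}\i k, Karahan and Erkaymaz can guarantee on monotone inclusions with error bound constant $\sigma$. If the second inertial parameter is $\delta\in(-1,0]$, the optimum over the first inertial parameter and all relaxation sequences has order $\min\{1+\delta,\sigma^2/(1+\delta)\}$. In particular, constant inertia and a relaxation sequence of period four give the order $\sigma$, whereas constant relaxation, single inertia and the original parameter conditions all stop at $\sigma^2$. Among parameters that remain stable when the operator may change between steps, the answer depends on the arithmetic of the frequency $\omega$ of the inertial recursion. The order $\sigma$ is attainable if and only if $\omega/\pi$ is rational, and the optimum is $\sigma^{3/2+o(1)}$ for almost every $\omega$.
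\end{abstract}

\noindent\textbf{Keywords:} Double inertial, monotone inclusion problem, error bound, lower bound, resonance

\section{Introduction}

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-co-coercive and let $B:H\to2^H$ be maximal monotone. We are concerned with the inclusion
\begin{equation}\label{prob}
0\in Az+Bz .
\end{equation}
For $\lambda\in(0,2\alpha)$, its solution set $Z$ is the fixed point set of $\T=(I+\lambda B)^{-1}(I-\lambda A)$, and the forward-backward algorithm \cite{LM} iterates $\T$. Following the idea of Polyak \cite{Pol} and of Alvarez and Attouch \cite{AA}, Attouch and Cabot \cite{AC} studied in 2019 the relaxed inertial scheme
\[
w_k=p_k+\vartheta_k(p_k-p_{k-1}),\qquad p_{k+1}=(1-\E_k)w_k+\E_k\T w_k .
\]
Maul\'en et al.\ \cite{MFP} analysed it for families of quasi-nonexpansive operators and obtained linear rates for quasi-contractions.

In 2020, Poon and Liang \cite{PL} observed that one inertial term can slow down Douglas--Rachford splitting for two lines in the plane, and that a second, negative term can speed it up. Convergence theorems with such a term were then given by Iyiola and Shehu \cite{IS} and by Jolaoso et al.\ \cite{JSYX}. In 2025, I\c{s}\i k, Karahan and Erkaymaz \cite{IKE} combined two constant inertial parameters with a variable relaxation:
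\[
w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad p_{k+1}=(1-\E_k)w_k+\E_k\T w_k ,
\]
where $\vartheta\in[0,1)$ and $\delta\le0$. They proved weak convergence under further conditions on the parameters and left the optimization of the rate for future work.

We study that question under the usual hypothesis for linear convergence, the error bound $\|x-\T x\|\ge\sigma\dist(x,Z)$. A method has \emph{rate} $\rho$ if its error is $O(e^{-\rho k})$. Without inertia the rate has order $\sigma^2$ \cite{LFP}, and the example of two lines shows that this is sharp \cite{BBNPW}. Restarted averaging and Halpern schemes reach the order $\sigma$ \cite{AHLL,Dia,LY}, and the resulting iteration count has optimal order already for strongly monotone problems \cite{PR}. The accelerated inertial schemes of \cite{BN,YJCCX} use time-varying inertia together with a correction term or a second extrapolated point. The algorithm of \cite{IKE} has none of these devices.

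Our contributions are as follows.
\begin{description}
\item[(i)] For every $\delta\in(-1,0]$, the best rate over all $\vartheta$ and all sequences $(\E_k)$ has order $\min\{1+\delta,\sigma^2/(1+\delta)\}$. The choice $\delta=-1+\sigma$ therefore gives a quadratic speed-up (Theorem \ref{thm1}).
\item[(ii)] Both the second inertial term and the variation of $\E_k$ are needed. Without either one, the best rate has order $\sigma^2$ (Theorem \ref{thm2}).
\item[(iii)] Write $\vartheta=2R\cos\omega$ and $\delta=-R^2$. In the class of robust parameters, which contains all those accessible to the method of proof of \cite{IKE}, the best rate at frequency $\omega$ has order $\sigma$ exactly when $\omega/\pi$ is rational. It has order $\sigma^{3/2}$ when $\omega/\pi$ is badly approximable (Theorem \ref{thm3}).
\end{description}
The mechanism is resonance. When $\delta$ is close to $-1$, the inertial recursion has a weakly damped oscillation, and if $\T$ is applied mainly at one phase of it, the oscillation serves as a long memory. Related ingredients have been used in other settings: negative momentum for gradient methods in min-max problems \cite{Gid,SWA}, and periodic step sizes with constant momentum for quadratic minimization \cite{Gou}. Our energy arguments use the storage functions and the required supply of Willems \cite{Wil}. We know of no earlier bound, upper or lower, that identifies the best rate of a double inertial method over all relaxation sequences.

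\section{Preliminaries}

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. The positive constants $c,C$ may change from line to line and are absolute unless we say otherwise. The plane $\C$ is regarded as a real Hilbert space with $\ip xy=\re(x\bar y)$. We use the following standard facts; see \cite{BC} for (i)--(iii) and \cite{Khi} for (iv).

\begin{description}
\item[(i)] The operator $\T$ is nonexpansive. For any nonexpansive $\T:H\to H$, the operator $G=I-\T$ is maximal monotone and
\begin{equation}\label{coco}
2\ip{Gx-Gy}{x-y}\ge\|Gx-Gy\|^2\qquad(x,y\in H).
\end{equation}
Moreover, $x_k\rightharpoonup x$ and $Gx_k\to0$ imply $Gx=0$.
\item[(ii)] Every firmly nonexpansive map on $H$ arises as $\T$, with $A=0$ and a suitable $B$. Multiplication by $1-\mu$ on $\C$ is firmly nonexpansive if $\re\mu\ge|\mu|^2$.
\item[(iii)] (Opial) If $\|x_k-x\|$ converges for each $x\in Z\neq\emptyset$ and all weak cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.
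\item[(iv)] We say that $\omega$ has \emph{type} $\nu\ge1$ if $\inf_{j\ge1}j^{\nu}\dist(j\omega,\pi\Z)>0$. Type $1$ means that $\omega/\pi$ is badly approximable, as every quadratic irrational is. Almost every $\omega$ has type $\nu$ for all $\nu>1$.
\end{description}

\section{Main Results}

The numbers $\alpha>0$ and $\lambda\in(0,2\alpha)$ are fixed, and no constant below depends on them. We recall the method of \cite{IKE}, allowing also $\E_k=1$.

\begin{algorithm}\label{alg}
\textbf{Step 1.} Take $\vartheta\in[0,1)$, $\delta\le0$, a sequence $\E=(\E_k)\subset(0,1]$ and any $p_{-1},p_0,p_1\in H$.

\textbf{Step 2.} For $k=1,2,\dots$ compute
\[
w_k=p_k+\vartheta(p_k-p_{k-1})+\delta(p_{k-1}-p_{k-2}),\qquad p_{k+1}=(1-\E_k)w_k+\E_k\T w_k .
\]
\end{algorithm}

\noindent\textbf{Assumption A.} $A$ is $\alpha$-co-coercive, $B$ is maximal monotone and $Z\ne\emptyset$.

\medskip
\noindent\textbf{Assumption E.} $\|x-\T x\|\ge\sigma\dist(x,Z)$ for all $x\in H$, where $\sigma\in(0,1)$.

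\medskip
Let $\rho_\sigma(\vartheta,\delta,\E)$ be the supremum of the numbers $\rho>0$ such that, for every problem satisfying Assumptions A and E and all initial points, $\|p_k-p^*\|=O(e^{-\rho k})$ for some $p^*\in Z$. We put $\rho_\sigma=0$ if there is no such number.

We call $(\vartheta,\delta,\E)$ \emph{robust} if the iterates stay bounded whenever $\T$ is replaced at step $k$ by a firmly nonexpansive map $\T_k$ and these maps have a common fixed point. The boundedness argument of \cite[Lemma 3.2]{IKE} uses the operator only through the averagedness inequality between $w_k$ and one solution. Any argument of that kind proves robustness.

Throughout, we use the notation
\begin{gather*}
\gamma=1+\delta,\qquad s=1-\vartheta-\delta>0,\qquad d_k=p_k-p_{k-1},\qquad D_k=\|d_k\|^2+\|d_{k-1}\|^2,\\
g_k=Gw_k,\qquad u_k=\E_kg_k,\qquad m_k=\frac{p_k-\vartheta p_{k-1}-\delta p_{k-2}}{s},\qquad b_k=w_k-m_k .
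\end{gather*}
For $\gamma>0$ we also put
\[
L=\lceil1/\gamma\rceil,\qquad I_n=\{n,\dots,n+L-1\},\qquad S_n=\sum_{k\in I_n}\E_k .
\]
Since $sm_k=sp_k+(1-s)d_k+\delta d_{k-1}$, the algorithm gives
\begin{equation}\label{rec}
\begin{gathered}
d_{k+1}=\vartheta d_k+\delta d_{k-1}-u_k,\qquad m_{k+1}=m_k-u_k/s,\\
b_k=(\vartheta+1-1/s)\,d_k+(1-1/s)\,\delta d_{k-1}.
\end{gathered}
\end{equation}
Hence, for every $x\in H$,
\begin{equation}\label{energy}
s\|m_{k+1}-x\|^2-s\|m_k-x\|^2=-2\ip{u_k}{w_k-x}+2\ip{u_k}{b_k}+\|u_k\|^2/s .
\end{equation}

Suppose that $0<\gamma\le1/2$. Then the roots of $z^2-\vartheta z-\delta$ are $r=Re^{i\omega}$ and $\bar r$, where
\[
R^2=1-\gamma,\qquad \vartheta=2R\cos\omega,\qquad R\sin\omega\ge\tfrac12,\qquad \gamma/2\le-\log R\le\gamma .
\]
In the complexification of $H$, put $\beta_k=rd_k+\delta d_{k-1}$. Then $\|\beta_k\|^2\asymp D_k$, and \eqref{rec} yields
\begin{equation}\label{beta}
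\beta_{k+1}=r(\beta_k-u_k),\quad b_k=\re(\zeta\beta_k),\quad
\zeta=1-\frac1s-i\,\frac{\vartheta+(1-\vartheta/2)(1-1/s)}{R\sin\omega}.
\end{equation}
If $\omega\in(\pi/3,\pi/2]$ is fixed and $\gamma\to0$, then $s\to2-2\cos\omega>1$. So there is $\gamma_\omega\in(0,1/4]$ such that, with constants depending on $\omega$,
\begin{equation}\label{zeta}
1\le s\le2,\qquad \re\zeta\asymp1,\qquad-\im\zeta\asymp1\qquad(0<\gamma\le\gamma_\omega).
\end{equation}

\subsection{The best rate for a given second inertial parameter}

Our fast parameter choices have the following form.

\medskip
\noindent\textbf{Assumption R.}
\begin{description}
\item[(i)] $\omega\in(\pi/3,\pi/2]$ and $0<\gamma\le\gamma_\omega$.
\item[(ii)] There are $M\ge1$, an integer $Q\ge1$ and a set of integers $\K=\{k_j:j\in\Z\}$ with
\[
Q\le k_{j+1}-k_j\le MQ,\qquad |e^{ik_j\omega}-1|^2\le MQ\gamma\le1\qquad(j\in\Z).
\]
\item[(iii)] For some $a\in(0,1)$, $\E_k=a$ if $k\in\K$ and $\E_k=a\gamma$ otherwise.
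\end{description}
In the next two lemmas, constants may depend on $\omega$, $M$ and $a$.

\begin{lemma}\label{lemW}
Let Assumption R hold, with $a$ small enough in terms of $\omega$ and $M$. Then there are quantities $W_k\asymp D_k$ such that, for any vectors $g_k$ driving \eqref{rec},
\begin{equation}\label{P}
W_{k+1}-W_k+2\ip{u_k}{b_k}+\|u_k\|^2/s\le\tfrac12\E_k\|g_k\|^2-c\gamma D_k .
\end{equation}
Consequently the parameters are robust, and under Assumption A alone $(p_k)$ converges weakly to a point $p^*\in Z$.
\end{lemma}

\begin{proof}
Put $X_k=e^{-ik\omega}\beta_k$ and $\Delta_k=|e^{ik\omega}-1|$. By \eqref{beta},
\begin{equation}\label{X}
X_{k+1}=R(X_k-e^{-ik\omega}u_k),\qquad b_k=\re(\zeta e^{ik\omega}X_k).
\end{equation}
The form $W(X)=\|\re(\zeta X)\|^2/\re\zeta+\|\im X\|^2$ is comparable to $\|X\|^2$ by \eqref{zeta}. For $u\in H$ it satisfies
\[
W(X-u)=W(X)-2\ip u{\re(\zeta X)}+\re\zeta\,\|u\|^2 .
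\]
Replacing $e^{\pm ik\omega}$ by $1$ and estimating the error, we get
\begin{equation}\label{kick}
W(X_k-e^{-ik\omega}u_k)+2\ip{u_k}{b_k}\le W(X_k)+C\Delta_k\|u_k\|\|X_k\|+C\|u_k\|^2 .
\end{equation}
Let $\ell(k)$ be the largest element of $\K$ smaller than $k$, and define
\[
W_k=\phi_kW(X_k),\qquad \phi_k=R^{\ell(k)-k-1}.
\]
We have $1\le\phi_k\le R^{-MQ-1}\le e^2$, so $W_k\asymp D_k$.

If $k\in\K$, then $R^2\phi_{k+1}=1$ and $\phi_k-1\ge Q\gamma/2$. By \eqref{kick} and Young's inequality, the left side of \eqref{P} is at most
\[
-cQ\gamma\|X_k\|^2+C\Delta_k\|u_k\|\|X_k\|+C\|u_k\|^2
\le-(c-C^2Ma)Q\gamma\|X_k\|^2+(\tfrac14+Ca)\E_k\|g_k\|^2 .
\]
If $k\notin\K$, then $R^2\phi_{k+1}=R\phi_k\le\phi_k-\gamma/2$, and the left side of \eqref{P} is at most
\[
-c\gamma\|X_k\|^2+C\|u_k\|\|X_k\|+C\|u_k\|^2
\le-(c-C^2a)\gamma\|X_k\|^2+(\tfrac14+Ca)\E_k\|g_k\|^2 .
\]
Here $c$ and $C$ depend only on $\omega$, so \eqref{P} holds for small $a$.

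Now set $V_k(x)=s\|m_k-x\|^2+W_k$. Adding \eqref{energy} and \eqref{P}, we obtain
\begin{equation}\label{Vall}
V_{k+1}(x)\le V_k(x)-2\E_k\ip{g_k}{w_k-x}+\tfrac12\E_k\|g_k\|^2-c\gamma D_k\qquad(x\in H).
\end{equation}
Together with \eqref{coco}, this gives
\begin{equation}\label{VZ}
V_{k+1}(x)\le V_k(x)-c\,(\gamma D_k+\E_k\|g_k\|^2)\qquad(x\in Z).
\end{equation}
The same holds for varying maps $\T_k$ with a common fixed point $x$, which proves robustness. By \eqref{VZ}, $D_k\to0$, $g_k\to0$, and $\|m_k-x\|$ converges for each $x\in Z$. Since $p_k-m_k\to0$ and $w_k-m_k\to0$, facts (i) and (iii) of Section 2 give weak convergence.
\end{proof}

Inserting the error bound at $w_k$ into \eqref{VZ} cannot give a rate of larger order than $\sigma^2$. We apply it instead at an auxiliary point, which we compare with a whole window of iterates.

\begin{lemma}\label{lemrate}
In the setting of Lemma \ref{lemW}, let Assumptions A and E hold and put $\Lambda=\min\{\gamma,\sigma^2/(Q^2\gamma)\}$. Then
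\begin{equation}\label{lin}
\|p_k-p^*\|\le Ce^{-c\Lambda k}\max_{-1\le j\le1}\|p_j-x\|\qquad(k\ge1,\ x\in Z).
\end{equation}
\end{lemma}

\begin{proof}
Fix $n\ge1$ and define
\[
F_n=\sum_{k\in I_n}(\gamma D_k+\E_k\|g_k\|^2),\qquad \bar w=\frac1{S_n}\sum_{k\in I_n}\E_kw_k .
\]
The set $\K\cap I_n$ has between $L/(2MQ)$ and $2L/Q$ elements, and $1\le\gamma L\le2$. Hence
\begin{equation}\label{mass}
S_n\gtrsim\frac1{Q\gamma},\qquad\sum_{k\in I_n}\E_k\Delta_k^2\lesssim1 .
\end{equation}
We first bound the movement within the window. For $n\le k\le n+L$, \eqref{rec} and \eqref{X} give
\[
s(m_n-m_k)=\sum_{j=n}^{k-1}(X_j-X_{j+1}/R)+\sum_{j=n}^{k-1}(1-e^{-ij\omega})u_j .
\]
The first sum has norm at most $\|X_n\|+\|X_k\|/R+C\gamma\sum_{j\in I_n}\|X_j\|$. By the Cauchy--Schwarz inequality and \eqref{mass}, we conclude that
\begin{equation}\label{move}
\|m_k-m_n\|^2\lesssim D_n+D_k+F_n .
\end{equation}

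Next, let $k\in\K\cap I_n$ and $\max\{n,k-Q+1\}\le j\le k$. No index in $[j,k)$ belongs to $\K$, so $\|X_k\|\le\|X_j\|+\sum_{l\in I_n\setminus\K}\|u_l\|$. The square of the last sum is at most $a\gamma LF_n$, and therefore $D_k\lesssim D_j+F_n$. We take $j=n$ if $k-Q+1<n$, and otherwise we average over the $Q$ admissible values of $j$. These ranges of $j$ are disjoint for different $k$. Adding the indices outside $\K$, we find
\[
\sum_{k\in I_n}\E_kD_k\lesssim S_n(D_n+F_n)+\Big(\frac1Q+\gamma\Big)\sum_{j\in I_n}D_j\lesssim S_n(D_n+F_n),
\]
where the last step uses $\gamma\le1/Q$ and \eqref{mass}. By convexity, \eqref{move} and $\|b_k\|^2\lesssim D_k$, it follows that
\begin{equation}\label{wbar}
\|\bar w-m_n\|^2\lesssim D_n+F_n .
\end{equation}

Now let $y=(I+S_nG)^{-1}m_n$ and $z=m_n-y=S_nGy$. Monotonicity gives $\ip{g_k-z/S_n}{w_k-m_n+z}\ge0$. Multiplying by $\E_k$ and summing over $I_n$, we get
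\[
\|z\|^2\le\sum_{k\in I_n}\E_k\ip{g_k}{w_k-m_n}+s\ip{m_n-m_{n+L}}z-\ip{\bar w-m_n}z .
\]
By \eqref{Vall} with $x=m_n$, the sum on the right is at most $W_n/2+F_n/4$. Thus \eqref{move}, \eqref{wbar} and Young's inequality yield $\|z\|^2\lesssim D_n+D_{n+L}+F_n$. On the other hand, Assumption E at $y$ shows that
\[
\dist(m_n,Z)\le\|z\|+\frac{\|Gy\|}\sigma=\Big(1+\frac1{\sigma S_n}\Big)\|z\|\lesssim\sqrt{\gamma/\Lambda}\,\|z\| .
\]
So the nonincreasing sequence $V_n=\min_{x\in Z}V_n(x)$ satisfies $\Lambda V_n\lesssim\gamma(D_n+D_{n+L}+F_n)$. Every index lies in at most $L$ windows. Summing over $n\ge N$ and using \eqref{VZ}, we arrive at
\[
\Lambda\sum_{n\ge N}V_n\lesssim V_N .
\]
Hence $V_{N+j}\le V_N/2$ once $j\ge C/\Lambda$, and so $V_n\le Ce^{-c\Lambda n}V_1$.

Finally, if $x_n$ is the projection of $m_n$ onto $Z$, then $\|p_k-x_n\|^2\lesssim V_k(x_n)\le V_n$ for $k\ge n$. The bound passes to the weak limit $p^*$, so $\|p_n-p^*\|^2\lesssim V_n$. This proves \eqref{lin}.
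\end{proof}

The point $y$ satisfies $\|y-x\|^2\le V_1(x)$ for $x\in Z$. The error bound is therefore needed only on a ball determined by the initial points.

We turn to the opposite inequality, which holds for every relaxation sequence.

\begin{lemma}\label{lemlow}
Let $\sigma$ be below a suitable absolute constant. If $\gamma\le0$, then $\rho_\sigma(\vartheta,\delta,\E)=0$. If $\gamma>0$, $S\ge1$ and $S_n\le S$ for all large $n$, then
\[
\rho_\sigma(\vartheta,\delta,\E)\lesssim\gamma\min\{1,\sigma S\}^2 .
\]
\end{lemma}

\begin{proof}
Let $H=\C$. If $A=B=0$ and $\gamma\le1/2$, then $p_k=r^k$ is a trajectory, where $r$ is a nonreal root of $z^2-\vartheta z-\delta$ and $|r|^2=1-\gamma$. This shows that $\rho_\sigma=0$ for $\gamma\le0$ and that $\rho_\sigma\le\gamma$ for $0<\gamma\le1/2$.

We may replace $S$ by $\min\{S,L\}$. Let $c_0<1$ be a small absolute constant, chosen below, and let $\sigma\le c_0/2$. If $\sigma S>c_0$, then $L>2$, so $\gamma<1/2$ and the bound $\rho_\sigma\le\gamma$ suffices. Assume from now on that $\sigma S\le c_0$. Take $A=0$ and $\lambda Bx=i\tau x$ with $\tau=\sigma/\sqrt{1-\sigma^2}$. Then $Z=\{0\}$, and $G$ is multiplication by
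\begin{equation}\label{rot}
\mu=\frac{i\tau}{1+i\tau},\qquad\text{where }|\mu|=\sigma\text{ and }\re\mu=\sigma^2 .
\end{equation}

\emph{Case 1: $s\ge1/4$.} Choose $n_0$ such that $S_n\le S$ for $n\ge n_0$, and consider a trajectory with $p_{n_0-2}=p_{n_0-1}=p_{n_0}=1$. It exists, because the recursion can be run backwards if $\delta\ne0$, and we can take $n_0=1$ if $\delta=0$. By \eqref{rec},
\[
b_k=-\sum_{j=n_0}^{k-1}h_{k-j}u_j\qquad\text{with real coefficients }|h_j|\le C_1e^{-\gamma j/8},
\]
where $C_1\ge1$ is absolute. Indeed, for $\gamma\le1/2$ we have $h_j=\re(\zeta r^j)$ with $\zeta$ bounded. For $\gamma>1/2$, both roots of $z^2-\vartheta z-\delta$ have modulus at most $3/4$: nonreal roots have modulus $\sqrt{1-\gamma}$, and real roots $r_1,r_2$ lie in $[0,1)$ and satisfy $(1-r_1)(1-r_2)=s$. In that case $|h_j|\lesssim j(3/4)^j$.

Put $K=4C_1/(1-e^{-1/16})$ and $c_0=1/(16K)$. We show by induction that $m_k\ne0$ and $|b_k|\le K\sigma S|m_k|$ for $k\ge n_0$. This is clear for $k=n_0$. If it holds at the indices $j$ with $n_0\le j<k$, then for these indices $|u_j|\le2\sigma\E_j|m_j|$ and
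\[
\Big|\frac{m_{j+1}}{m_j}\Big|\ge1-\frac{\E_j}s\re\Big(\mu+\mu\frac{b_j}{m_j}\Big)\ge1-8K\sigma^2S\E_j\ge e^{-16K\sigma^2S\E_j}.
\]
Since $\E_j+\dots+\E_{k-1}\le S(1+\gamma(k-j))$, we obtain
\begin{equation}\label{slow}
|m_j|\le e^{16K\sigma^2S^2(1+\gamma(k-j))}|m_k|\le2e^{\gamma(k-j)/16}|m_k| .
\end{equation}
Summing over blocks of $L$ indices now gives
\[
|b_k|\le4C_1\sigma|m_k|\sum_{j=n_0}^{k-1}\E_je^{-\gamma(k-j)/16}\le K\sigma S|m_k|,
\]
which completes the induction. The first inequality in \eqref{slow}, with $j=n_0$, shows that $\rho_\sigma\le16K\gamma\sigma^2S^2$.

\emph{Case 2: $s<1/4$.} Here $|\delta|<1/4$ and $\vartheta-|\delta|>3/4$. Since $\gamma>3/4$, it suffices to prove $\rho_\sigma\le\sigma^2$. Let $p_{-1}=p_0=p_1=1$ and $t_0=1+\tau^2<4/3$, and suppose that $\sum_kt_0^k|p_k|^2<\infty$. The real bilinear form $[x,y]=\re((1+i\tau)x\bar y)$ satisfies
\[
[x,x]=|x|^2,\qquad |[x,y]|\le\sqrt{t_0}\,|x||y|,\qquad[u_k,w_k]=0 .
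\]
Put $f_k=[d_k,p_{k-1}]$ and $v_k=\vartheta d_k+\delta d_{k-1}$. Expanding $[d_{k+1}-v_k,p_k+v_k]=0$, we get
\[
f_{k+1}-\vartheta f_k-\delta f_{k-1}=\vartheta|d_k|^2+\delta|d_{k-1}|^2+\delta[d_{k-1},d_k]+|v_k|^2-[d_{k+1},v_k].
\]
The last two terms together are at least $-t_0|d_{k+1}|^2/4$. For $t\in[1,t_0]$, multiply by $t^k$ and sum over $k\ge1$. As $d_0=d_1=0$, the Cauchy--Schwarz inequality gives
\[
\Big(\frac1t-\vartheta-\delta t\Big)\sum_{k\ge2}t^kf_k\ge\Big(\vartheta-\big(2|\delta|+\tfrac14\big)t_0\Big)\sum_{k\ge2}t^k|d_k|^2\ge\frac{1-3\tau^2}4\sum_{k\ge2}t^k|d_k|^2>0 .
\]
The factor $1/t-\vartheta-\delta t$ therefore has no zero on $[1,t_0]$, and it equals $s>0$ at $t=1$. It follows that $\sum_{k\ge2}t_0^kf_k>0$. However,
\[
2f_k=|p_k|^2-|p_{k-1}|^2-|d_k|^2+2\tau\re(id_k\bar p_k)\le t_0|p_k|^2-|p_{k-1}|^2,
\]
so $2\sum_{k\ge2}t_0^kf_k\le-t_0^2$ by telescoping. This contradiction proves $\rho_\sigma\le\frac12\log t_0\le\sigma^2$.
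\end{proof}

The degenerate example $A=B=0$ is needed only for $\gamma<\sigma^2$. On the problem \eqref{rot}, one step acts on $\C^3$ with determinant of modulus $|\delta||1-\E_k\mu|\ge|\delta|\sqrt{1-\sigma^2}$, which already gives $\rho_\sigma\lesssim\gamma+\sigma^2$ for $0<\gamma\le1/2$.

\begin{theorem}\label{thm1}
There are absolute constants $a,\sigma_0\in(0,1)$ such that, for all $\sigma\le\sigma_0$ and $\delta\in(-1,0]$,
\[
\sup_{\vartheta,\,\E}\rho_\sigma(\vartheta,\delta,\E)\asymp\Lambda:=\min\Big\{1+\delta,\ \frac{\sigma^2}{1+\delta}\Big\}.
\]
This order is attained by
\begin{equation}\label{four}
\vartheta=0,\qquad \E_k=a\ \text{ if }4\mid k,\qquad\E_k=a(1+\delta)\ \text{ otherwise}.
\end{equation}
These parameters are robust, they give weak convergence under Assumption A, and under Assumptions A and E they give \eqref{lin} with absolute constants. In particular, the best rate of Algorithm \ref{alg} has order $\sigma$, and $\delta=-1+\sigma$ attains it.
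\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lemlow} with $S=L\le2/\gamma$. For $\gamma\le\gamma_{\pi/2}$, the claims about \eqref{four} follow from Lemmas \ref{lemW} and \ref{lemrate} with $\omega=\pi/2$, $\K=4\Z$, $Q=4$ and $M=1$.

For $\gamma>\gamma_{\pi/2}$, let $W_k=\|d_k\|^2+(1-\gamma/2)\|d_{k-1}\|^2$. Convexity gives $\|d_{k+1}\|^2\le(1-\gamma)\|d_{k-1}\|^2+\|u_k\|^2/\gamma$, so
\[
W_{k+1}-W_k\le-\gamma D_k/2+\|u_k\|^2/\gamma .
\]
Also $2\ip{u_k}{b_k}\le\frac14\E_k\|g_k\|^2+CaD_k$. Since $\gamma$ is bounded below, \eqref{P} holds for a small absolute $a$, and so do its consequences in Lemma \ref{lemW}. Finally, $\dist(m_k,Z)\le\|b_k\|+\|g_k\|/\sigma$ implies $\sigma^2V_k\lesssim D_k+\|g_k\|^2$. By \eqref{VZ}, $V_{k+1}\le(1-c\sigma^2)V_k$. As $\Lambda\lesssim\sigma^2$, we obtain \eqref{lin} as before.
\end{proof}

\subsection{Restricted parameters}

The next lemma shows why $\E_k$ must be small at some steps when $\delta$ is close to $-1$.

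\begin{lemma}\label{lemunst}
There are absolute constants $t\in(0,1/2]$ and $c_1\in(0,1)$ with the following property. If $\mu_0=te^{-i\pi/3}$, $\eta\in(0,1]$ and $0<\gamma\le c_1\eta$, then the recursion $p_{k+1}=(1-\eta\mu_0)w_k$ in $\C$ has an unbounded solution.
\end{lemma}

\begin{proof}
The recursion $p_{k+1}=(1-\xi)w_k$ has the characteristic equation
\[
\chi(z)+\xi\,(z^3-\chi(z))=0,\qquad\chi(z)=(z-1)(z^2-\vartheta z-\delta).
\]
For $\gamma=\xi=0$ and $\vartheta=2\cos\omega\in[0,1]$, it has the simple root $r=e^{i\omega}$, at which
\[
\frac{\partial\log z}{\partial\xi}=-\frac{r^2}{(r-1)(r-\bar r)}=\frac{e^{3i\omega/2}}{4\sin(\omega/2)\sin\omega}.
\]
Since $\omega\in[\pi/3,\pi/2]$, we have $3\omega/2-\pi/3\in[\pi/6,5\pi/12]$. By the implicit function theorem and compactness in $\vartheta$, for small $t$ and $\gamma$ the equation with $\xi=\eta\mu_0$ has a root satisfying $\log|z|\ge c\eta t-C\eta^2t^2-C\gamma$. This is positive if first $t$ and then $c_1$ are chosen small enough.
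\end{proof}

\begin{theorem}\label{thm2}
For $\sigma$ below an absolute constant, the supremum of $\rho_\sigma(\vartheta,\delta,\E)$ has order
\begin{description}
\item[(i)] $\sigma^2$ over all parameters with $\delta\ge-1/2$, a class that contains single inertia and all parameters satisfying Assumption B of \cite{IKE};
\item[(ii)] $\sigma^2$ over all parameters with a constant sequence $\E$;
\item[(iii)] $\min\{\sigma,\sigma^2/\eta\}$ over all robust parameters with $\inf_k\E_k\ge\eta$, uniformly for $\eta\in(0,a]$, where $a$ is the constant of Theorem \ref{thm1}.
\end{description}
\end{theorem}

\begin{proof}
(i) The order follows from Theorem \ref{thm1}. With $\varrho=\E_1(1-\lambda/(2\alpha))\in(0,1)$, Assumption B(iii) of \cite{IKE} requires
\[
\delta>\frac{\vartheta(1+\vartheta)-\varrho(1-\vartheta)^2}{(1+\vartheta)(1+\varrho)}\ge-\frac\varrho{1+\varrho}>-\frac12 .
\]

(ii) Let $\E_k\equiv\eta$ and $\gamma>0$. The map $\T=1-\mu_0$ comes from a problem satisfying Assumptions A and E when $\sigma\le t$. So $\rho_\sigma=0$ if $\gamma\le c_1\eta$, by Lemma \ref{lemunst}. Otherwise $S_n=\eta L\le2/c_1$, and Lemma \ref{lemlow} gives $\rho_\sigma\lesssim\sigma^2$. Conversely, for $\vartheta=\delta=0$ and $\E_k\equiv1/2$, \eqref{coco} shows that $\|p_{k+1}-x\|^2\le\|p_k-x\|^2-\frac14\sigma^2\dist(p_k,Z)^2$ for all $x\in Z$. Hence $\rho_\sigma\ge\sigma^2/8$.

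(iii) The maps $\T_k=1-(\eta/\E_k)\mu_0$ are firmly nonexpansive and produce the recursion of Lemma \ref{lemunst}. Robust parameters with $\rho_\sigma>0$ therefore have $\gamma>c_1\eta$, and Theorem \ref{thm1} gives the upper bound. It is attained by \eqref{four} with $\gamma=\max\{\sigma,\eta/a\}$.
\end{proof}

\subsection{Dependence on the frequency}

We now fix $\omega\in(\pi/3,\pi/2]$ and allow constants to depend on $\omega$ and on its type $\nu$. Define
\[
\rho^*_\sigma(\omega)=\sup\{\rho_\sigma(2R\cos\omega,-R^2,\E):\ 0\le R<1,\ (2R\cos\omega,-R^2,\E)\text{ is robust}\},
\]
and let $N(\Delta)$ be the least integer $j\ge1$ with $\dist(j\omega,\pi\Z)\le\Delta$. We show that a robust relaxation sequence must concentrate near a slowly varying phase of the oscillation. This limits its sum over a window.

\begin{lemma}\label{lemmass}
If $0<\gamma\le\gamma_\omega$ and $(2R\cos\omega,-R^2,\E)$ is robust, then
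\[
\limsup_{n\to\infty}S_n\lesssim\frac L{N(C\Delta)}+\frac1{\Delta^2}\qquad\text{for all }\Delta\in(0,1].
\]
\end{lemma}

\begin{proof}
Let $(\eta_0,\dots,\eta_{L-1})\in[0,1]^L$ be a cluster point of $(\E_n,\dots,\E_{n+L-1})$ with $\sum_j\eta_j=\limsup_nS_n$. For $x\in\mathbb R^L$ and $0\le k\le L$, define
\[
Y_k=-\sum_{j<k}r^{-j}\eta_jx_j\in\C,\qquad y_k=\re(\zeta r^kY_k),\qquad\Phi_k(x)=2\sum_{j<k}\eta_j(x_j^2-x_jy_j).
\]
By \eqref{beta}, $y_k$ is the value of $b_k$ produced from $\beta_0=0$ by the real inputs $u_j=\eta_jx_j$.

\emph{Step 1: the forms $\Phi_k$ are nonnegative.} It suffices to treat $k=L$, since we can set $x_j=0$ for $j\ge k$. Suppose that $\Phi_L(x)<0$. In $H=\C$, start from three points equal to $1$ and perform $L$ steps, numbered from $0$, with relaxations $\eta_j$ and the firmly nonexpansive maps $(1+i\epsilon x_j)^{-1}$. Then $\ip{g_j}{w_j}=|g_j|^2$, and as $\epsilon\to0$,
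\[
g_j=i\epsilon x_j+O(\epsilon^2),\qquad b_j=i\epsilon y_j+O(\epsilon^2).
\]
Summing \eqref{energy} at the origin, we find $s(|m_L|^2-1)\ge-\epsilon^2\Phi_L(x)+O(\epsilon^3)$. Fix $\epsilon$ for which $|m_L|>1$.

By continuity and complex linearity, there is $\theta>0$ such that these $L$ maps multiply $|m|$ by at least $1+\theta$ whenever the relaxations are within $\theta$ of $(\eta_j)$ and $D\le\theta|m|^2$ at the start. While $\T_k=I$, the vector $m_k$ is constant and $D_k\to0$. We can therefore use the identity until both conditions hold, apply the $L$ maps, and repeat. Then $|m_k|$ is unbounded, which contradicts robustness.

\emph{Step 2: a monotone sequence of matrices.} For $\xi\in\C$, consider
\[
\max_x\big\{2\ip\xi{Y_k}-|Y_k|^2-\Phi_k(x)\big\}.
\]
The objective is a quadratic polynomial in $x_0,\dots,x_{k-1}$, and it is at most $|\xi|^2$ by Step 1. The maximum is thus attained and equals $\ip\xi{\Pi_k\xi}$ for a symmetric real-linear map $0\le\Pi_k\le I$ of the plane. Differentiation in $\xi$ shows that $Y_k=\Pi_k\xi$ at a maximizer. Put
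\[
\kappa_k=1+R^{2k}\zeta,\qquad P_k\xi=\kappa_k\Pi_k\xi-\xi .
\]
If we append $x_k$ to a maximizer and pass from $k$ to $k+1$, the objective changes by
\[
2\eta_kx_kR^{-k}\re(e^{ik\omega}P_k\xi)-\eta_k(2+R^{-2k}\eta_k)x_k^2 .
\]
Maximizing in $x_k$ and using $2R^{2k}+\eta_k\le3$, we obtain
\[
\ip\xi{(\Pi_{k+1}-\Pi_k)\xi}\ge\tfrac13\eta_k\big(\re(e^{ik\omega}P_k\xi)\big)^2 .
\]
In particular $\Pi_k$ is nondecreasing, so $\|\Pi_{k+1}-\Pi_k\|\le\operatorname{tr}(\Pi_{k+1}-\Pi_k)$. Since $R^{2k}$ is also monotone, summation gives
\begin{equation}\label{conc}
\sum_{k<L}\eta_k\big(\re(e^{ik\omega}P_k\xi)\big)^2\le3|\xi|^2,\qquad\sum_{k<L}\|P_{k+1}-P_k\|\lesssim1 .
\end{equation}
The symmetry of $\Pi_k$ implies $\ip{\kappa_k^{-1}P_k1}i-\ip{\kappa_k^{-1}P_ki}1=-2\im\kappa_k^{-1}$. By \eqref{zeta} and $R^{2L}\ge e^{-4}$, it follows that
\begin{equation}\label{nondeg}
|P_k1|+|P_ki|\ge2|\im\kappa_k|/|\kappa_k|\gtrsim1 .
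\end{equation}

\emph{Step 3: counting.} Call $k$ \emph{aligned} if $|\re(e^{ik\omega}P_k\xi)|\le\Delta$ for both $\xi=1$ and $\xi=i$. By \eqref{conc}, the other indices contribute at most $6/\Delta^2$ to $\sum_k\eta_k$.

Also by \eqref{conc}, we can split $\{0,\dots,L-1\}$ into at most $C/\Delta$ intervals $J$, on each of which $P_k$ stays within $\Delta$ of its first value $P_J$. Let $v_J$ be the longer of $P_J1$ and $P_Ji$. An aligned $k\in J$ satisfies $|\re(e^{ik\omega}v_J)|\le2\Delta$. By \eqref{nondeg}, this confines $k\omega$, modulo $\pi$, to an interval of length $C\Delta$ that depends only on $J$. Two aligned indices in $J$ thus differ by at least $N(C\Delta)$. Altogether there are at most $L/N(C\Delta)+C/\Delta$ aligned indices, and each contributes at most $1$.
\end{proof}

\begin{theorem}\label{thm3}
Let $\omega\in(\pi/3,\pi/2]$. The following hold as $\sigma\to0$.
\begin{description}
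\item[(i)] If $\omega/\pi$ is rational, then $\rho^*_\sigma(\omega)\asymp\sigma$.
\item[(ii)] If $\omega/\pi$ is irrational, then $\rho^*_\sigma(\omega)=o(\sigma)$.
\item[(iii)] If $\omega$ has type $\nu$, then $\sigma^{1+\nu/2}\lesssim\rho^*_\sigma(\omega)\lesssim\sigma^{1+1/(2\nu)}$.
\end{description}
Hence $\rho^*_\sigma(\omega)\asymp\sigma^{3/2}$ if $\omega/\pi$ is badly approximable, and $\rho^*_\sigma(\omega)=\sigma^{3/2+o(1)}$ for almost every $\omega$.
\end{theorem}

\begin{proof}
(i) Choose $Q\ge1$ with $e^{iQ\omega}=1$, and apply Lemmas \ref{lemW} and \ref{lemrate} with $\K=Q\Z$, $M=1$ and $\gamma=\sigma/Q$. Then $\Lambda=\sigma/Q$. The upper bound is contained in Theorem \ref{thm1}.

(ii) Here $N(\Delta)\to\infty$ as $\Delta\to0$. Let $\epsilon>0$. Choosing first $\Delta$ and then $\gamma_1$ small in Lemma \ref{lemmass}, we see that for all robust parameters with $\gamma\le\gamma_1$, Lemma \ref{lemlow} applies with $S=\epsilon/\gamma\ge1$. It gives $\rho_\sigma\lesssim\gamma\sigma S=\epsilon\sigma$. For $\gamma>\gamma_1$, Theorem \ref{thm1} gives $\rho_\sigma\lesssim\sigma^2/\gamma_1$. As $\epsilon$ is arbitrary, the claim follows.

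(iii) Now $N(\Delta)\gtrsim\Delta^{-1/\nu}$. For $\gamma\le\gamma_\omega$, Lemma \ref{lemmass} with $\Delta=\gamma^{\nu/(2\nu+1)}$ allows us to take $S=C\gamma^{-2\nu/(2\nu+1)}$ in Lemma \ref{lemlow}. Since $1+1/(2\nu)\le2$, we get
\[
\rho_\sigma\lesssim\gamma\min\{1,\sigma S\}^2\le\gamma(\sigma S)^{1+1/(2\nu)}\lesssim\sigma^{1+1/(2\nu)} .
\]
For $\gamma>\gamma_\omega$, Theorem \ref{thm1} gives $\rho_\sigma\lesssim\sigma^2$.

For the lower bound, put $Q=\lceil\sigma^{-\nu/2}\rceil$ and $\gamma=\sigma/Q$. By Dirichlet's approximation theorem, there are coprime integers $l,q$ with $1\le q\le Q$ and $|q\omega-2\pi l|\le2\pi/Q$. The type condition forces $q\gtrsim Q^{1/\nu}$. For any $q$ consecutive values of $k$, the points $e^{ik\omega}$ lie within $2\pi/Q$ of the $q$ distinct vertices of a regular $q$-gon on the unit circle. So each block $[2jQ,(2j+1)Q)$ contains an integer $k_j$ with
\[
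|e^{ik_j\omega}-1|^2\le(\pi/q+2\pi/Q)^2\lesssim Q^{-2/\nu}\le\sigma=Q\gamma .
\]
Moreover $Q\le k_{j+1}-k_j\le3Q$. For small $\sigma$, Assumption R can thus be met with $M$ independent of $\sigma$. Lemmas \ref{lemW} and \ref{lemrate} give robust parameters with $\rho_\sigma\gtrsim\Lambda=\gamma\asymp\sigma^{1+\nu/2}$.
\end{proof}

\section{An Example and Comparison}

We illustrate Theorem \ref{thm1} by a direct calculation on the problem considered in \cite{PL}. The Douglas--Rachford operator for two lines at an angle $\psi$ is $\T=e^{-i\psi}\cos\psi$, which is the map $1-\mu$ of \eqref{rot} with $\sigma=\sin\psi$. Its plain iteration has rate $\sigma^2/2+O(\sigma^4)$.

Take $\vartheta=0$ and the idealized form of \eqref{four} in which $\E_k=1$ for $4\mid k$ and $\E_k=0$ otherwise. For $4\mid k$, \eqref{rec} gives
\[
d_{k+4}=\delta^2d_k,\qquad m_{k+4}=m_k-\frac\mu s(m_k+b_k),\qquad b_{k+4}=\delta^2b_k+\frac{\delta^3\mu}s(m_k+b_k).
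\]
The eigenvalues over one period are $\delta^2$ and the roots of
\[
(z+\delta)(z+\delta\T)=\gamma^2\T z .
\]
Let $\gamma=h\sigma$ with $h>0$ fixed and $\sigma\to0$. The roots are then $1-\sigma\big(h+i/2\pm\sqrt{h^2-1/4}\big)+o(\sigma)$, so the rate per step is
\[
\frac\sigma4\Big(h-\re\sqrt{h^2-1/4}\Big)+o(\sigma).
\]
The leading term equals $\gamma/4$ for $h\le1/2$ and is asymptotic to $\sigma^2/(32\gamma)$ for large $h$. These are the two regimes of Theorem \ref{thm1}. Its maximum is $\sigma/8$, at $\delta=-1+\sigma/2$. Table \ref{tab} collects the worst-case orders proved in Section 3.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Parameters allowed} & \textbf{Best rate} & \textbf{Theorem}\\ \hline
$\delta\ge-1/2$, any relaxation & $\sigma^2$ & \ref{thm2}\\ \hline
Any inertia, constant relaxation & $\sigma^2$ & \ref{thm2}\\ \hline
Robust, $\E_k\ge\eta$ with $0<\eta\le a$ & $\min\{\sigma,\sigma^2/\eta\}$ & \ref{thm2}\\ \hline
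Robust, $\omega/\pi$ badly approximable & $\sigma^{3/2}$ & \ref{thm3}\\ \hline
Robust, $\omega/\pi$ rational & $\sigma$ & \ref{thm3}\\ \hline
All parameters of Algorithm \ref{alg} & $\sigma$ & \ref{thm1}\\ \hline
\end{tabular}
\caption{Order of the best worst-case rate under Assumptions A and E.}
\label{tab}
\end{table}

\section{Conclusion and Discussion}

We have found the order of the best linear rate of the double inertial forward-backward algorithm under an error bound. Its original parameter conditions need on the order of $\sigma^{-2}$ iterations per digit of accuracy. The same algorithm with $\delta=-1+\sigma$ and the relaxation \eqref{four} needs on the order of $\sigma^{-1}$, and no choice of its parameters does better. A wrong estimate of $\sigma$ slows the method as described by \eqref{lin}, but convergence is retained.

We have not optimized the constants. The obstructions use rotations, so they do not determine the best rates on the subclass of convex minimization problems. Theorems \ref{thm2}(iii) and \ref{thm3} concern robust parameters, and we leave open whether non-robust ones can reach the order $\sigma$ at a frequency with $\omega/\pi$ irrational.

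\end{document}
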